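# Treewidth and matching: a dichotomy for the incidence graphs of cost-based abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-based abduction can be solved in polynomial time when the incidence graph of its constraints has bounded treewidth, and also when every proposition occurs in at most two constraints. We show that tree-like combinations of these two cases are the only tractable ones among classes of undirected incidence graphs closed under deletion and under shortening of paths, unless FPT = W[1]. Such a class is tractable if it excludes some wall whose top row branches at propositions. Otherwise it contains one of two explicit planar classes, and both are intractable. The same dichotomy holds for weighted set cover and weighted set packing. The main lower bound shows that planar covering with sets of size at most two becomes intractable when three-element sets are allowed on a single face. Its proof uses a resistor network in place of crossover gadgets.

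## 1. Introduction

In cost-based abduction [2,19], knowledge is represented by a weighted AND/OR directed acyclic graph (WAODAG), and the task is to find a cheapest proof of the evidence. The problem is NP-hard [2]. Santos and Santos [20] asked which structural conditions make it polynomial. Their condition, parity-balance, counts OR-nodes on cycles and leads to a totally unimodular constraint matrix.

We ask how much can be decided from the *incidence graph* alone. This bipartite graph records which proposition occurs in which constraint. Two tractable cases are classical. Bounded treewidth allows dynamic programming (see [18]). If each proposition occurs in at most two constraints, the problem reduces to matching [7], regardless of treewidth and parity.

We classify all classes of incidence graphs that are closed under deletion and under shortening of paths. One kind of obstruction, the *fringed wall*, decides the complexity. If some fringed wall is excluded, the problem decomposes recursively into matching problems and is polynomial. The algorithm also solves weighted MaxSAT. If none is excluded, there is no polynomial algorithm unless FPT = W[1], that is, unless k-Clique can be solved in time $f(k)n^{O(1)}$ for a computable $f$ [6].

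Earlier classifications have treewidth as the dividing line. This is so for inference in graphical models [1], for constraint satisfaction of bounded arity (up to homomorphic equivalence) [10], and for monadic second-order problems [14]. The line moves here because the two sides of an incidence graph behave differently. On the algorithmic side, Lassota and Ligthart [12] treat matching programs with a few additional rows or columns. Fiorini et al. [8] and Choi et al. [3] extend the parity approach for constraints on two variables.

The most difficult case is a planar matching problem with larger sets along one face. For *counting* perfect matchings, complications along one face cause hardness [4], and Thilikos and Wiederrecht [22] built a dichotomy on this fact. The counting reduction relies on cancellation, which optimization does not offer, and planarizing gadgets for perfect matching do not exist [11]. We instead send many signals through one resistor network and separate them by linear algebra. The rank property that we need is in the spirit of Curtis, Ingerman and Morrow [5].

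Our classification ignores the signs of literals. It therefore neither contains parity-balance nor is contained in it.

## 2. Solvability

**Definition 2.1.** A *WAODAG* is a directed acyclic graph whose nodes carry positive integer costs and labels AND or OR, together with a set of *evidence* nodes. Nodes without parents are *hypotheses*. An *explanation* is a set of nodes that contains the evidence, all parents of each of its AND-nodes, and some parent of each of its OR-nodes other than hypotheses. A *best explanation* has least total cost.

Our algorithm works for a more general problem.

**Definition 2.2.** A *rule system* consists of Boolean variables, each with an integer cost for being true, and *rules*. A rule is a set of literals on distinct variables, and is of one of two kinds:

1. A *clause* charges a penalty $w\geq 0$, possibly infinite, when none of its literals is true.
2. A *packing rule* forbids two of its literals to be true together.

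The goal is to minimize the sum of costs and penalties.

A WAODAG gives a clause $\neg q\vee p$ for each parent $p$ of an AND-node $q$. It gives a clause $\neg q\vee p_1\vee\dots\vee p_d$ for each OR-node $q$ with parents $p_1,\dots,p_d$, $d\geq1$. These clauses have infinite penalty. Evidence nodes are replaced by the constant **true**.

Weighted set cover is the case in which the sets are hypotheses and the elements are OR-nodes in the evidence. Weighted MaxSAT and weighted set packing are also rule systems.

**Definition 2.3.** The *incidence graph* of a rule system joins each rule to the variables occurring in it. Each vertex is marked as a variable or a rule. A class of incidence graphs is *closed* if it is preserved by isomorphisms respecting these marks and by the following operations:

1. deleting a vertex or an edge;
2. *shortening*: replacing a path $uabv$ by an edge $uv$, where $a$ and $b$ have degree two and $u,v$ are not adjacent.

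For example, take three observations alarm = OR(burglary, quake), rattle = OR(quake, truck) and noise = OR(truck, burglary). The incidence graph is a 6-cycle. With unit costs, the linear relaxation sets every hypothesis to $1/2$. The instance is nevertheless a matching problem, since each hypothesis explains only two observations.

**Definition 2.4.** Among the planar incidence graphs of maximum degree at most three, let

- $\mathcal P_1$ consist of those in which every vertex of degree three is a variable;
- $\mathcal P_2$ consist of those with a plane drawing in which every variable of degree three lies on the outer face.

Both classes are closed.

**Definition 2.5.** Take the grid with vertices $(i,j)$, $1\leq i\leq k$, $1\leq j\leq 2k$. Keep the vertical edge $(i,j)(i+1,j)$ only when $i+j$ is even, and then delete the vertices of degree one. A *$k$-wall* is a subdivision of this graph. Its *pegs* are the $k$ vertices $(1,j)$ with $j$ odd. A wall in an incidence graph is *fringed* if all its pegs are variables.

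Graphs of bounded treewidth have no large walls. If every variable has degree at most two, there is no fringed 3-wall. The main result is the following.

**Theorem 2.6.** *For a closed class $\mathcal G$ of incidence graphs, the following are equivalent:*

1. *$\mathcal G$ omits a member of $\mathcal P_1$ and a member of $\mathcal P_2$.*
2. *For some $k$, no member of $\mathcal G$ contains a fringed $k$-wall.*

*If they hold, all rule systems with incidence graph in $\mathcal G$ can be solved in polynomial time. If they fail, then none of cost-based abduction, weighted set cover and weighted set packing can be solved in polynomial time on $\mathcal G$, even with costs in unary, unless FPT = W[1].*

This section proves that (2) gives a polynomial algorithm. Section 3 proves the rest.

**Notation.** $N(X)$ is the set of neighbors of $X$ outside $X$, and $n$ is the number of vertices.

Fix an incidence graph $G$, a vertex set $Z$ and an integer $\theta$. For the next three lemmas, assume:

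> $(\ast)$ For every set $S$ of at most $\theta$ vertices, some component $\beta(S)$ of $G-S$ contains more than half of $Z$.

This component is unique. If $S\subseteq S'$, then $\beta(S')\subseteq\beta(S)$. If $R$ misses $\beta(S)$, then $\beta(S\cup R)=\beta(S)$. We apply $\beta$ only to sets whose size is bounded in terms of $k$, and we choose $\theta$ larger than all these bounds.

**Definition 2.7.** A set $S$ *shields* $T$ if $T\cap\beta(S)=\emptyset$. Let $\rho(T)$ be the least size of a set shielding $T$. The set $T$ is *free* if $\rho(T)=|T|$.

After deleting a bounded set $V$, we use the same notions in $G-V$, with $\beta(V\cup S)$ in place of $\beta(S)$.

The separations $(A,B)$ of order less than $\theta/3$ with $\beta(V(A\cap B))\subseteq B$ form a tangle in the sense of [17]. We can therefore use the first two of the following known results. The third holds in every graph.

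**Lemma 2.8.**

1. *[17, (12.1)] If $\theta$ is large in terms of $t$, then $\min(\rho,t)$ is the rank function of a matroid on $V(G)$.*
2. *[15, 1.1 and 1.2] Let $T$ be free, let $|T|\leq g$, and let $\theta$ be large in terms of $g$. Then $G$ has a $g\times g$ grid minor in which the vertices of $T$ lie in different branch sets of the first column. Moreover, if $|S|<g$, every row of branch sets that avoids $S$ lies in $\beta(S)$.*
3. *(Important separators, see [6, Chapter 8].) For vertex sets $T,A$ and an integer $j$, there are at most $4^j$ $T$–$A$ separators of size at most $j$ with the following property. For every inclusion-minimal $T$–$A$ separator $S$ of size at most $j$, one of them, $S'$, is such that each vertex of $S$ is in $S'$ or is reachable from $T$ in $G-S'$. Separators may meet $T$ and $A$.*

We first show that all small minimal shields of a set lie behind one bounded set.

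**Lemma 2.9.** *For every $j$ there is $c(j)$ such that, if $\theta$ is large, every $T\subseteq V(G)$ has a set $\Sigma$ with the following property. We have $|\Sigma|\leq c(j)$, and every inclusion-minimal set of at most $j$ vertices that shields $T$ is disjoint from $\beta(\Sigma)$.*

**Proof.** Apply Lemma 2.8(2) to the empty set with $g=2j+1$. Let $A$ contain one vertex from each row. For every $S$ with $|S|\leq j$, at most $j$ vertices of $A$ lie outside $\beta(S)$.

For each $A'\subseteq A$ of size $j+1$, take the $T$–$A'$ separators of Lemma 2.8(3). Let $\Sigma$ be the union of all of them.

Let $S$ be a minimal shield of $T$ with $|S|\leq j$, and choose $A'\subseteq\beta(S)$. Then $S$ separates $T$ from $A'$. It does so minimally: for $v\in S$, the connected set $\beta(S-v)$ meets $T$ and contains $A'$.

Take $S'$ as in Lemma 2.8(3). The set $\beta(S')$ meets $A'$, so none of its vertices is reachable from $T$ in $G-S'$. Thus $S$ misses $\beta(S')$, which contains $\beta(\Sigma)$. □

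A *claw system* of size $t$ is a set $V$ of $t$ variables, together with three neighbors of each, such that these $3t$ neighbors are distinct and form a free set in $G-V$. Packing arguments of this type appear in [13], and grids with marked vertices on their boundary appear as obstructions in [16].

**Lemma 2.10.** *For every $k$ there is $m$ such that, if $\theta$ is large and there is a claw system of size $m$, then $G$ contains a fringed $k$-wall.*

**Proof.** We may assume $k\geq3$. Apply Lemma 2.8(2) in $G-V$ to the $3m$ neighbors, with $g$ much larger than $m$. Each $v_i\in V$ is then adjacent to the first column in three rows $a_i<b_i<c_i$. Number the variables so that $a_i$ increases.

By Ramsey's theorem, for large $m$ we can keep $k$ of the variables so that the relative order of $a_i,b_i,c_i,a_j,b_j,c_j$ is the same for all $i<j$. Each of the three sequences is then monotone.

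Call $a,b$ *interlaced* if the intervals $[a_i,b_i]$ are pairwise disjoint. If they are not interlaced, every $a_i$ precedes every $b_j$. The same alternative holds for $b,c$. If both pairs are interlaced, then $c_1<b_2<a_3$, so $c_i<a_j$ for all $i<j$.

We *link* two rows by a path along the first column, and we *keep* one row for each variable:

1. If both pairs are interlaced, link $c_i$ to $a_{i+1}$ and keep $b_i$.
2. If only $a,b$ are interlaced, link $b_i$ to $a_{i+1}$ and keep $c_i$.
3. If only $b,c$ are interlaced, link the facing ends of consecutive intervals $[b_i,c_i]$ and keep $a_i$.
4. Otherwise, link $a_i$ to $a_{i+1}$ for odd $i$, link $b_i$ to $b_{i+1}$ for even $i$, and keep $c_i$.

In each case, no row of the $k$ claws lies between two linked rows. The links therefore form a path through $v_1,\dots,v_k$. Along the kept rows, these variables have disjoint paths to the second column, which they reach in monotone order.

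Use the path through the $v_i$ as the top row of a wall, and build the other rows in the remaining columns of the grid. This gives a $k$-wall as a minor, with the sets $\{v_i\}$ as the branch sets of its pegs. A wall has maximum degree three, so this minor contains a subdivision with the same pegs. □

We now drop the assumption $(\ast)$ and prove the structural theorem behind the algorithm.

**Theorem 2.11.** *For every $k$ there is $\theta$ with the following property. Let $G$ contain no fringed $k$-wall, and let $Z\subseteq V(G)$. Then there are a set $S$ of at most $\theta$ vertices and a set $U$ of rules such that every component of $G-S-U$ has at most two neighbors in $U$ and contains at most half of $Z$. Such sets can be found in time $n^{O(\theta)}$.*

**Proof.** If $(\ast)$ fails for some $S$, take this $S$ and $U=\emptyset$. So assume $(\ast)$.

By Lemma 2.10, there is no claw system of size $m$. Take one of largest size $t<m$, with variables $V$ and neighbors $T$. Apply Lemma 2.9 to $T$ in $G-V$ with $j=3t+3$, and put $S=V\cup\Sigma$.

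**Claim.** *For every variable $v\notin S$, there is a set $R$ with $|R|\leq2$ and $v\notin R$ such that $v\notin\beta(S\cup R)$.*

Suppose that $v$ has no such set. In particular, $v\in\beta(S)$. Let $\rho'$ denote $\rho$ in $G-V-v$.

First, $\rho'(T)=3t$. Otherwise, some set of at most $3t$ vertices, including $v$, shields $T$ in $G-V$. Since $T$ is free there, this set is minimal. This contradicts the choice of $\Sigma$, because $v\in\beta(S)$.

Next, $\rho'(T\cup N(v))\geq3t+3$. Otherwise, let $Q$ shield $T\cup N(v)$ in $G-V-v$, with $|Q|\leq3t+2$. Then $Q+v$ contains a minimal set $Q_0$ that shields $T$ in $G-V$. We have $|Q_0|\geq3t$, and $Q_0$ misses $\beta(S)$. Hence $v\notin Q_0$, and $R=Q\setminus Q_0$ has at most two vertices. By our supposition,

$$v\in\beta(S\cup R)=\beta(S\cup Q)\subseteq\beta(V\cup Q).$$

The set $\beta(V\cup Q\cup\{v\})$ is a component of $\beta(V\cup Q)-v$, so it contains a neighbor of $v$. This contradicts the choice of $Q$.

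By Lemma 2.8(1), we can add three neighbors of $v$ to $T$ and obtain a free set in $G-V-v$. This is a larger claw system, a contradiction. The claim follows.

Call a connected vertex set of $G-S$ a *pocket* if it has at most two neighbors in $G-S$ and contains at most half of $Z$. Let $U$ be the set of vertices of $G-S$ that lie in no pocket. By the claim, $U$ contains only rules. From now on, neighborhoods are taken in $G-S$.

**Claim.** *All neighbors of a maximal pocket lie in $U$.*

Suppose that a neighbor $r$ of a maximal pocket $W$ lies in a pocket $W'$. By maximality, $W\not\subseteq W'$. Since $W$ is connected and adjacent to $r$, it contains a neighbor of $W'$. Thus $W\cup W'$ is connected and has at most $(2-1)+(2-1)=2$ neighbors.

Both $W$ and $W'$ miss $\beta(S\cup N(W)\cup N(W'))$. Their union is therefore not $\beta(S\cup N(W\cup W'))$, and it contains at most half of $Z$. So it is a larger pocket, a contradiction.

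The components of $G-S-U$ are consequently the maximal pockets, as required. To find $S$ and $U$, try every $S$ of size at most $\theta$, list the pockets by trying all possible neighborhoods, and check the conclusion. □

We use the theorem of Edmonds and Johnson [7] (see also [21, Theorem 36.1]): a 0-1 linear program can be solved in polynomial time if each column has at most two non-zero entries, each equal to $\pm1$.

**Theorem 2.12.** *For every fixed $k$, rule systems whose incidence graph contains no fringed $k$-wall can be solved in polynomial time.*

**Proof.** Let $\theta$ be as in Theorem 2.11. Consider a connected vertex set $K$ with $|N(K)|\leq2\theta+6$. A *state* assigns a bit to each vertex of $N(K)$, with the following meaning:

- For a variable, the bit is its value.
- For a clause, the bit 1 demands a true literal on a variable of $K$. The bit 0 demands nothing.
- For a packing rule, the bit is an upper bound on the number of its true literals on variables of $K$.

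For each state, we compute the least total of the costs and penalties in $K$. The minimum is over assignments to the variables of $K$ that respect the state and the packing rules in $K$. It may be infinite. Applying this to the components of the incidence graph solves the problem.

Apply Theorem 2.11 to the subgraph induced by $K\cup N(K)$, with $Z=N(K)$. Choose any $v_0\in K$, and put

$$B=Z\cup S\cup\{v_0\},\qquad U'=U\setminus B.$$

The *children* of $K$ are the components of $K\setminus(B\cup U')$. Each child has at most $\theta+1+2+|Z|/2\leq2\theta+6$ neighbors. At most two of them are in $U'$, and the others are in $B$. Compute the tables of the children recursively. The children are disjoint and omit $v_0$, so at most $n$ sets arise in the whole recursion.

Fix a state of $K$. Every variable of $K$ is in $B$ or in a child. Enumerate the following choices:

1. The values of the variables in $B\cap K$.
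2. For each clause in $B\cap K$, whether its penalty is paid.
3. For each clause in $B$ that must be satisfied and is not yet satisfied by the relevant fixed variables, one adjacent child that must satisfy it.
4. For each packing rule in $B$ that still has room for a true literal, at most one adjacent child that may contain one.

Discard choices that already violate a packing rule or the state. There are $n^{O(\theta)}$ choices, and each fixes the bits of all children on $B$.

It remains to choose a bit $\alpha_{C,r}$ for each child $C$ and each neighbor $r\in U'$. Let $e_r$ be the number of literals of $r$ made true by variables of $B$. The rules of $U'$ become

$$e_r+\sum_C\alpha_{C,r}+y_r\geq1\quad\text{for clauses},\qquad e_r+\sum_C\alpha_{C,r}\leq1\quad\text{for packing rules},$$

where $y_r$ is a 0-1 variable whose cost is the penalty of $r$.

Replace infinite values by a number larger than twice the sum of the absolute values of all finite costs and penalties. The table of a child, as a function of its at most two remaining bits $\alpha,\alpha'$, is then a linear function plus a term $\kappa\alpha\alpha'$. Represent this term by a new 0-1 variable $y$:

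- If $\kappa\geq0$, use the cost $\kappa y$ and the row $\alpha+\alpha'-y\leq1$.
- If $\kappa<0$, use the cost $\kappa\alpha+|\kappa|y$ and the row $\alpha-\alpha'-y\leq0$.

Each variable now occurs in at most two rows, with coefficients $\pm1$. The Edmonds–Johnson theorem applies.

Every solution of finite value describes an assignment of no greater cost. Conversely, every assignment of finite cost is described, with its own cost, by one of the choices: select a true literal in each satisfied clause, and give the permission of each packing rule to the child that uses it. The least value over all choices is therefore the required table entry. Stored choices give an optimal assignment. □

## 3. Intractability

We first reduce the remaining part of Theorem 2.6 to the two classes of Definition 2.4.

**Lemma 3.1.** *If a closed class $\mathcal G$ contains fringed $k$-walls for all $k$, then $\mathcal P_1\subseteq\mathcal G$ or $\mathcal P_2\subseteq\mathcal G$.*

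**Proof.** Let $J_1\in\mathcal P_1$ and $J_2\in\mathcal P_2$. It suffices to show that one of them belongs to $\mathcal G$.

Draw $J_1$ in the plane with its vertices at grid points and its edges along grid lines. Do the same for $J_2$, after one modification. Replace each variable of degree three by three leaves, one on each of its edges, and place these leaves consecutively on the top side of the drawing. This is possible because all these variables lie on the outer face. Refine the grids so that all edges are long, and let both drawings fit in an $\ell\times\ell$ grid.

Take a very large fringed wall in a member of $\mathcal G$. Below its top row, divide it into an array of cells, each a patch of 20 rows and 40 columns. Choose a vertex of degree three at the center of each cell. Within a cell, the center can be joined to the middles of any three sides by paths that meet only at the center. The middles of any two sides can also be joined.

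Color each cell according to whether its center is a variable or a rule. By the bipartite Ramsey theorem, there are $\ell$ rows and $\ell$ columns of cells whose $\ell^2$ intersections have the same color. We can follow either drawing along these rows and columns, placing its vertices of degree three at centers.

If the color is "variable", do this for $J_1$. Otherwise, do it for the modified $J_2$. In the latter case, continue each triple of leaves upward to three pegs, and join these pegs along the top row. The middle peg is a variable of degree three, so it restores the vertex that was replaced.

We obtain a subdivision of $J_1$ or $J_2$ in which the vertices of degree three have the correct marks and all paths between them are long. Both graphs are bipartite, so corresponding paths have the same parity. Shortening paths and cycles, and trimming pendant paths, produces $J_1$ or $J_2$. □

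The class $\mathcal P_1$ is hard for a classical reason. Vertex cover and independent set are NP-hard on planar graphs of maximum degree three [9], and their incidence graphs belong to $\mathcal P_1$.

For $\mathcal P_2$, we introduce an intermediate problem.

**Definition 3.2.** A *planar system* is a system of linear equations with integer coefficients, together with a plane drawing of its incidence graph. Its variables are of two kinds:

1. An *arc* takes values in an integer interval and has a convex integer cost function. It occurs in at most two equations, with coefficients $\pm1$.
2. A *switch* is a 0-1 variable with an integer cost. It may have any integer coefficients in any number of equations, but it must lie on the outer face.

All numbers are written in unary. The goal is a solution of least cost.

**Lemma 3.3.** *Optimizing a feasible planar system reduces in polynomial time to weighted set cover, and to weighted set packing, on $\mathcal P_2$ with positive unary weights.*

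**Proof.** We transform the system in four steps. Each step is local and keeps the switches on the outer face.

(1) Replace an arc with range $[a,b]$ by $a$ plus the sum of $b-a$ parallel 0-1 variables. Give them the successive increments of the cost function as costs. By convexity, this changes the optimum only by a known constant. Represent a coefficient $c$ of a switch by $|c|$ parallel occurrences.

(2) To *negate* an occurrence of $x$, insert on its edge an equation $x+\bar x=1$ and a new variable $\bar x$ of cost zero. Negate every negative occurrence once and every positive occurrence twice. Each equation now says that exactly $r$ of $d$ distinct variables equal 1.

(3) We reduce such an equation to equations that require exactly one of at most three variables.

Consider four equations arranged in a cycle,

$$e_i+f_{i-1}+f_i=1\qquad(i\bmod 4),$$

where the $f_i$ are new variables. They can be solved exactly when $e_1+e_3=e_2+e_4$. Necessity follows by adding opposite equations. For sufficiency, the $e_i$ equal to 1 are none, all, or two consecutive ones, and each case extends.

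With negations, this planar gadget expresses "exactly two of four". It therefore also gives a box with two adjacent inputs and two outputs whose only constraint is that the input sum equals the output sum.

Draw $d$ parallel wires and place these boxes on adjacent pairs of wires, in the planar pattern of odd-even transposition sort. Fix the first $r$ final outputs to 1 and the others to 0. A value 1 is fixed by an equation $x=1$, and a value 0 by its negation. The network preserves the sum and can sort every input, so it accepts exactly the inputs of sum $r$. It fits in a small disc around the original equation.

(4) Replace a switch with more than three occurrences by a chain of copies, one for each occurrence. Join consecutive copies by a double negation, and give the cost to one copy. Order the copies around the switch, starting at a corner in the outer face. Every copy then lies on the outer face and has degree at most three.

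Remove variables that occur in no equation, after choosing their cheaper value. The incidence graph is now in $\mathcal P_2$, and every equation requires exactly one true variable.

Let $M$ exceed twice the sum of the absolute values of all costs. For set cover, replace "exactly one" by "at least one" and add $M\deg(x)$ to the cost of $x$. For set packing, use "at most one" and give $x$ the weight $M\deg(x)$ minus its cost. Since an exact solution exists, every optimum is exact in both cases. □

Without switches, a planar system is a generalized matching problem. With them, we still cannot make two wires cross directly. The next lemma supplies a replacement.

**Notation.** Let $\Gamma$ be a connected graph with positive resistances $r_e$, and let $y$ be a vector on its vertices with sum zero. Among the real flows $f$ with supply $y$, the *electrical flow* minimizes $\sum_e r_ef_e^2$.

The electrical flow depends linearly on $y$, and it satisfies $|f_e|\leq\|y\|_1$. Its cost is $\langle y,y\rangle$, where

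$$\langle y,y'\rangle=y^{\mathsf T}L^{-1}y'.$$

Here $L$ is the Laplacian with conductances $1/r_e$, and one vertex is omitted from $L$, $y$ and $y'$.

Let $\Gamma$ now be the grid with $d+1$ rows and $h(d+1)$ columns. Divide its top row into $h$ *blocks* of $d$ consecutive vertices, each followed by one unused vertex. Let $\mathcal Y_b$ be the space of rational vectors that are supported on block $b$ and have sum zero.

**Lemma 3.4.** *Given $h$ and $d\geq2$, one can compute positive integer resistances such that $\langle\cdot,\cdot\rangle$ has rank $d-1$ on $\mathcal Y_b\times\mathcal Y_{b'}$ for all $b\neq b'$.*

**Proof.** Fix $b<b'$ and bases of the two spaces. The determinant of the pairing is a rational function of the conductances. It is defined whenever the conductances are nonnegative and the positive ones form a connected spanning subgraph.

Join the two blocks by $d$ disjoint nested U-shaped paths. In the unused column after block $b$, take the vertical path $Q$ that meets each of them once. Extend this tree to a spanning tree. Give its edges conductance 1 and all other edges conductance 0.

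The flows of $y\in\mathcal Y_b$ and $y'\in\mathcal Y_{b'}$ can share only the $d-1$ edges of $Q$. On the $p$th edge of $Q$, they equal the sum of the first $p$ entries of $y$ and of $y'$, respectively, in the order of the nested paths. These partial sums are coordinates on the two spaces. The pairing is therefore nonsingular.

Thus none of the finitely many determinants vanishes identically. Their product is nonzero for some positive integer resistances, which can be found by enumeration. □

**Theorem 3.5.** *Unless FPT = W[1], neither weighted set cover nor weighted set packing can be solved in polynomial time on $\mathcal P_2$, even with unary weights.*

**Proof.** Let $H$ be a graph on $\{1,\dots,n\}$ with at least one edge, and let $k\geq3$. We construct a feasible planar system of size $f(k)n^{O(1)}$, for a computable $f$, whose optimum tells whether $H$ has a $k$-clique. Lemma 3.3 then completes the proof.

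Use one block for each pair $\{i,j\}\subseteq\{1,\dots,k\}$, so that $h=\binom k2$. An *item* for this block assigns adjacent vertices of $H$ to $i$ and $j$.

For any two blocks $b,b'$ that share an index $i$, introduce a *test* $\tau$. Let $\varphi_{\tau,b}(u)$ be the vertex that item $u$ of block $b$ assigns to $i$, and define $\varphi_{\tau,b'}$ in the same way. Then $H$ has a $k$-clique exactly when some choice of one item $u_b$ per block satisfies

$$\varphi_{\tau,b}(u_b)=\varphi_{\tau,b'}(u_{b'})\qquad\text{for every test }\tau .$$

Let $s$ be the number of tests. Take $\Gamma$ from Lemma 3.4 with $d=4s+2$.

**Claim.** *For each test $\tau$ on blocks $b,b'$, there are $p_{\tau,b}\in\mathcal Y_b$ and $p_{\tau,b'}\in\mathcal Y_{b'}$ with $\langle p_{\tau,b},p_{\tau,b'}\rangle=-1$, such that vectors belonging to different tests are orthogonal.*

Treat the tests one at a time. Orthogonality to all earlier vectors imposes fewer than $2s$ linear conditions on each of the two spaces. The pairing has rank $4s+1$, so it remains nonzero on the resulting subspaces. Choose a pair with nonzero product and rescale one vector. This proves the claim.

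Choose a positive integer $D$ such that all vectors $Dp_{\tau,b}$ and their electrical flows are integral. Everything so far depends only on $k$. For an item $u$ of block $b$, define

$$y_b(u)=D\sum_{\tau\ni b}\varphi_{\tau,b}(u)\,p_{\tau,b},\qquad
w_b(u)=D^2\sum_{\tau\ni b}\varphi_{\tau,b}(u)^2-\langle y_b(u),y_b(u)\rangle .$$

For a choice of items, put $y=\sum_b y_b(u_b)$. Its electrical flow is integral, and the claim gives

$$\langle y,y\rangle+\sum_b w_b(u_b)=D^2\sum_\tau\bigl(\varphi_{\tau,b}(u_b)-\varphi_{\tau,b'}(u_{b'})\bigr)^2. \tag{1}$$

The right side is zero exactly when the items describe a clique.

It remains to build a planar system that selects the items and feeds $y$ into $\Gamma$. All its equations are flow conservation equations. Let $Y\geq1$ bound every $\|y_b(u)\|_1$. We can take $Y$ to be $n$ times a function of $k$. Each edge $e$ of $\Gamma$ becomes an arc with range $[-hY,hY]$ and cost $r_ef_e^2$.

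Above block $b$, draw a horizontal path consisting of *sections* $0,1,\dots,d$, separated by $d$ junction nodes. Join the $p$th junction to the $p$th vertex of the block by a *port* arc, with range $[-Y,Y]$ and cost zero. Flow may enter and leave the two ends of the horizontal path through arcs that occur in only one equation.

Number the items $u=1,2,\dots$, and put

$$a_p(u)=4Yu-\sum_{i\leq p}y_b(u)_i\qquad(0\leq p\leq d).$$

Then $|a_p(u)-4Yu|\leq Y$. Let $C$ bound every $|a_p(u)|$. Give all horizontal arcs, including the two end arcs, range $[-C,C]$ and cost zero.

Section $p$ contains, for each item $u$, two consecutive arcs $x\to x'\to x''$. Above them, draw a switch $z_{p,u}$ adjacent to these three nodes. Writing $a=a_p(u)$, the switch supplies

$$(C-a)z_{p,u}\ \text{ at }x,\qquad -2Cz_{p,u}\ \text{ at }x',\qquad (C+a)z_{p,u}\ \text{ at }x''.$$

All switches lie on the outer face, so this is a planar system.

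The three supplies sum to zero. Hence one net flow $F_p$ passes through the whole section. The two arcs of item $u$ carry

$$F_p+(C-a)z_{p,u}\qquad\text{and}\qquad F_p-(C+a)z_{p,u}.$$

If $z_{p,u}=0$, their bounds say that $|F_p|\leq C$. If $z_{p,u}=1$, they say that $F_p=a_p(u)$. The values $a_p(u)$ are distinct for different $u$, so at most one switch is on in each section.

**Claim.** *If every section above block $b$ has a switch on, then all these switches belong to the same item $u$, and the ports supply $y_b(u)$ to $\Gamma$.*

Let sections $p-1$ and $p$ use items $u$ and $u'$. The port between them carries

$$F_{p-1}-F_p=a_{p-1}(u)-a_p(u'),$$

and this has absolute value at most $Y$. Thus $4Y|u-u'|\leq3Y$, so $u=u'$. The port flow is then $y_b(u)_p$. This proves the claim.

Conversely, every choice of items extends to a solution with one switch on in each section and the electrical flow in $\Gamma$.

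Give every switch cost $-M$, and add $w_b(u)$ to the cost of the switch $z_{0,u}$ above block $b$. Choose $M$ larger than the total possible variation of all other costs. Every optimal solution then has one switch on in each section. For a given choice of items, the cheapest integral flow in $\Gamma$ is the electrical flow. By (1), the optimum equals $-Mh(d+1)$ if $H$ has a $k$-clique, and is larger otherwise.

The number of variables and all numerical values are at most $f(k)n^{O(1)}$, with an absolute constant in the exponent. A polynomial algorithm on $\mathcal P_2$ would therefore decide k-Clique in time $f'(k)n^{O(1)}$. □

**Proof of Theorem 2.6.** Lemma 3.1 shows that (1) implies (2).

For the converse, both $\mathcal P_1$ and $\mathcal P_2$ contain fringed walls of every size. For $\mathcal P_1$, make all vertices of the unsubdivided wall variables. For $\mathcal P_2$, make the pegs variables and the other vertices rules. In both cases, subdivide once each edge whose ends have the same mark.

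If the conditions hold, Theorem 2.12 applies. If they fail, $\mathcal G$ contains $\mathcal P_1$ or $\mathcal P_2$. Set cover and set packing are NP-hard on the first class, and Theorem 3.5 applies to the second. Finally, every set cover instance is a cost-based abduction problem with the same incidence graph. □

The criterion is particularly simple for classes described by forbidden patterns.

**Corollary 3.6.** *Assume FPT $\neq$ W[1]. Let $\mathcal H$ be a set of incidence graphs, and let $\mathcal G$ consist of the graphs from which no member of $\mathcal H$ can be obtained by deletion and shortening. Cost-based abduction is polynomial on $\mathcal G$ iff $\mathcal H$ contains a member of $\mathcal P_1$ and a member of $\mathcal P_2$.*

**Proof.** Since $\mathcal P_i$ is closed, it is contained in $\mathcal G$ exactly when it is disjoint from $\mathcal H$. Apply Theorem 2.6. □

## 4. Conclusion

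For closed classes of undirected incidence graphs, and assuming FPT $\neq$ W[1], excluding a fringed wall is necessary and sufficient for the polynomial solvability of cost-based abduction. Every tractable class is handled by one algorithm, which alternates between enumerating choices at a bounded set of vertices and solving a matching problem. The same boundary governs weighted set cover and weighted set packing.

Two questions remain. The reduction for $\mathcal P_2$ is parameterized, and we do not know whether the problem is NP-hard on this class. We also do not classify restrictions that depend on the signs of literals. Parity-balance [20] shows that such restrictions can make some fringed walls tractable.
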